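# The Speed Limit of Conjugate Natural Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With losses in $[0,1]$, the replicator equation needs time $\log(N-1)$ to move half of a uniform population onto one of $N$ hypotheses. We determine how long its optimal approximation, Fisher-Rao natural gradient descent (FR-NGD), needs. Over all exponential families the least time is $\log\log N+O(1)$, and it is attained by a family that favors no hypothesis. For $d$ binary loci with interactions of order at most $k$, the known times are of order $\sqrt d$ at $k=1$ and $d$ at $k=d$. We prove that the time is $O(\log^2 d)$ at $k=2$, is $\Theta(k\log(ed/k))$ for every $k\ge3$, and equals $\log\binom d{\lfloor k/2\rfloor}+O(k)$ for $k\ge6$. For fixed $k\ge5$, time $O(\log d)$ is achieved by a single time-independent loss, a monotone and vanishingly small perturbation of normalized Hamming distance.

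**Keywords:** natural selection · cost of selection · Fisher information · Price equation · exponential families

## 1 Introduction

Selection takes time. If the losses of any two hypotheses differ by at most one, then the replicator equation

$$\dot\rho(h)=\rho(h)\big[\mathrm E_\rho L-L(h)\big]$$

changes their odds by at most a factor of $e$ per unit time. A population that starts uniform on $N$ hypotheses therefore needs time about $\log N$ to settle on one of them. This is the *cost of selection* of Haldane (1957) and Kimura (1961).

Raab et al. (2022) prove that FR-NGD on a parametric family is the best least-squares approximation of the replicator equation, a correspondence they call *conjugate natural selection*. They also show that it preserves the Price equation for linear combinations of scores. Both results concern a single instant.

Does the approximation inherit the speed limit? One might expect so. FR-NGD is an orthogonal projection, so at any given distribution it lowers the expected loss no faster than the replicator equation does. Yet product distributions on $d$ loci are known to settle in time of order $\sqrt d$, where the replicator equation needs order $d$. We ask how large this discrepancy can be.

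**Our main result is that FR-NGD on an exponential family can be exponentially faster than the dynamics it approximates, and no faster than that** (Theorem 1). We then find the speed limit for the standard hierarchy of interaction models (Theorem 2). There **the preserved Price equation gives the right answer**: for each fixed order $k\ge6$, the lower bound it implies is attained up to an additive constant. Finally, we obtain an exponential speed-up from one fixed loss, for which the instantaneous approximation error tends to zero uniformly in time (Theorem 3).

### 1.1 Related Work

Bounds on the information that selection can accumulate go back to Kimura (1961), with later versions by Worden (1995) and Hledík et al. (2022). The $\sqrt d$ law for free recombination appears in Mühlenbein and Schlierkamp-Voosen (1993) and MacKay (2003, Ch. 19). It is the closest precedent for our work, and the fastest time we know of for FR-NGD with bounded losses on a family that does not depend on the target. Kanade (2011) obtains exponential speed-ups from recombination in a different model, in which the recombination operator may be an arbitrary efficient algorithm.

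The form of natural gradient flow on exponential families is given by Malagò and Pistone (2014) and Ollivier et al. (2017). The latter bound its Fisher speed by the standard deviation of the selection weights, and Adachi et al. (2022) give related instantaneous bounds for population dynamics. Müller et al. (2024) extend convergence guarantees from Fisher-Rao flows to parametric flows, with the approximation error as a penalty. In our constructions that error causes the speed-up.

We borrow two ideas. The test polynomial in the lower bound of Theorem 2 is the one behind Rao's (1947) bound for orthogonal arrays; see Benjamini et al. (2012) for the polynomial method under $k$-wise independence. Our fast paths cross first-order phase transitions of the kind familiar from multi-spin models and their use as codes (Derrida, 1981; Sourlas, 1989). Our contribution is to determine how quickly bounded selection can drive FR-NGD across such a transition, and to prove matching limits.

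## 2 Preliminaries

We fix notation in Section 2.1, recall FR-NGD in Section 2.2, and define fixation time in Section 2.3.

### 2.1 Setting

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $N$ | a finite hypothesis space and its size |
| $h^\star$ | the target hypothesis |
| $\rho_0$, $\mathrm E_0$ | the uniform distribution and its expectation |
| $L_t$ | a loss $\mathcal H\to[0,1]$, measurable in time $t$ |
| $V$ | a linear space of functions on $\mathcal H$ that contains the constants |
| $\mathcal M_V$ | the exponential family $\{\rho\propto e^U:U\in V\}$ |
| $\Pi_\rho$ | orthogonal projection onto $V$ in $L^2(\rho)$ |

We call $U$ a *potential*. Logarithms are natural, $f_\pm=\max(\pm f,0)$, and $\operatorname{osc}f=\max f-\min f$. The letter $C$ denotes an absolute constant that may change between occurrences.

Our examples take $\mathcal H=\{\pm1\}^d$. A *parity* is a function $\chi_S(h)=\prod_{i\in S}h_i$. A space spanned by parities is invariant under every sign change, so it favors no hypothesis, and we may take $h^\star=(1,\dots,1)$. We write

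$$X=\sum_i h_i,\qquad x=X/d,\qquad V_k=\operatorname{span}\{\chi_S:|S|\le k\}.$$

Thus $V_1$ gives product distributions, $V_2$ gives Ising models, and $V_d$ gives all positive distributions.

### 2.2 Fisher-Rao Natural Gradient Descent

The scores of $\mathcal M_V$ span the centered elements of $V$. The least-squares characterization of Raab et al. (2022) therefore says that FR-NGD is

$$\dot U=-\Pi_\rho L\quad\text{modulo constants}.\tag{1}$$

Their *natural deviation*, the error that (1) minimizes, equals $\mathcal E=\frac12\mathrm E_\rho(L-\Pi_\rho L)^2$. Solutions exist for all time: by the Cauchy-Binet formula, $\Pi_\rho L$ is a convex combination of finitely many interpolants of $L$, and so is bounded uniformly in $\rho$.

For fixed $\varphi\in V$ we have $\frac{d}{dt}\mathrm E_\rho\varphi=\operatorname{Cov}_\rho(\varphi,\dot U)$. This gives the preserved Price equation,

$$\frac d{dt}\mathrm E_\rho\varphi=-\operatorname{Cov}_\rho(\varphi,L).\tag{2}$$

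On $V_k$, selection thus acts exactly on the $k$-locus marginals, and the population has the greatest entropy consistent with them. The case $k=1$ models free recombination, and $k=d$ is the replicator equation.

### 2.3 Fixation Time

**Definition 1.** *The fixation time* $T(V)$ is the infimum of the times $t$ for which some loss $(L_s)_{s\le t}$, with values in $[0,1]$, drives (1) from $\rho_0$ to a distribution with $\rho_t(h^\star)\ge\frac12$.

The loss may depend on time, which covers frequency-dependent rules such as truncation selection. For the replicator equation, the log-odds of $h^\star$ grow at rate at most one, with equality for $L=1-\mathbf 1_{h^\star}$. Its fixation time is exactly $\log(N-1)$.

## 3 The Speed Limit

We first optimize over all exponential families.

**Theorem 1 (Speed Limit; Main Result).**

(a) *For every $V$ and every loss with values in $[0,1]$, FR-NGD started at $\rho_0$ satisfies*
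$$\mathrm{KL}(\rho_t\,\|\,\rho_0)\le(e^t-1)/e.$$
*Consequently $T(V)\ge\log\log N$ whenever $N\ge16$.*

(b) *For $\mathcal H=\{\pm1\}^d$ and all large $d$, some space $V$ spanned by the constants and $d^2$ parities has $T(V)\le\log\log N+C$ for every target.*

The proof is in Appendix A.2. The upper bound rests on extrapolation. A least-squares fit nearly ignores the loss of a very rare hypothesis, and assigns it a value inferred from the bulk of the population. A bounded loss on the bulk can therefore raise the potential of $h^\star$ at a rate of order $d$. In constant time, its probability climbs from $2^{-d}$ to about $1/d$. Only the remaining growth is charged at the ordinary cost of selection.

Richer families stop extrapolating at smaller probabilities. The next theorem measures this effect.

**Theorem 2 (Order of Interaction).** *For $2\le k\le d$,*
$$T(V_k)\ge\log\binom d{\lfloor k/2\rfloor}.$$
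*Moreover, with absolute implied constants, the following bounds hold.*

| Order | Fixation time $T(V_k)$ |
|---|---|
| $k=1$ | $\Theta(\sqrt d)$ |
| $k=2$ | $O(\log^2d)$ |
| $k=3$ | at most $\frac32\log d+O(\log\log d)$ |
| $k=4,5$ | $2\log d+O(\log\log d)$ |
| $6\le k\le d$ | $\log\binom d{\lfloor k/2\rfloor}+O(k)$ |

*In particular, $T(V_k)=\Theta(k\log(ed/k))=\Theta(\log\dim V_k)$ for all $3\le k\le d$.*

The first row is the known $\sqrt d$ law, which we reprove in our normalization. Proofs are in Appendices A.3 and A.4.

From third order onward, **the cost of selection is governed by the logarithm of the number of parameters**, where for the replicator equation it is the logarithm of the number of hypotheses. Every fixed order $k\ge2$ is far faster than either end of the hierarchy.

### 3.1 Limitations

We do not close the gap between $\log d$ and $\log^2d$ at $k=2$, or determine the leading constant at $k=3$. All results concern the exact flow. They measure how much selection is needed, and do not bound the cost of estimating or discretizing the flow.

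The restriction to exponential families in Theorem 1(a) is necessary. Consider the curved family

$$\rho^{(s)}=(1-s^2)(1+sh_1)\rho_0+s^2\delta_{h^\star},\qquad |s|<1.$$

Revealing the mixture component can only increase Fisher information, so the information is at most $4/(1-s^2)+1\le9$ on $[0,2^{-1/2}]$. On this interval the expectation of $L=(1-h_1)/2$ has derivative $-(1+2s-3s^2)/2\le-0.45$. Hence $\dot s\ge0.05$, and fixation takes time at most $15$ for every $d$.

## 4 A Fixed Loss

The optimal losses above change with time. An exponential speed-up also occurs on a static landscape with a single peak. Recall that $(1-x)/2$ is the Hamming distance to $h^\star$, divided by $d$.

**Theorem 3 (Acceleration by a Fixed Loss).** *Fix $k\ge5$. For all large $d$ there is a time-independent loss $L\colon\{\pm1\}^d\to[0,1]$, a strictly increasing function of the Hamming distance to $h^\star$, such that*
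$$\max_h\Big|L-\frac{1-x}2\Big|=O\Big(\frac{\log^6d}d\Big),$$
*and FR-NGD on $V_k$, started at $\rho_0$, satisfies*
$$\rho_t(h^\star)\ge1-\frac1d\qquad\text{for all }t\ge3k\log d.$$
*Its natural deviation is $O(d^{-2}\log^{12}d)$ at all times.*

The loss is explicit, and Appendix A.5 gives it with the proof. For comparison, every time-independent loss in $[0,1]$ needs time $\Omega(d)$ both under the replicator equation and on product distributions (Appendix A.4).

At time $3k\log d$, the replicator equation gives $h^\star$ probability at most $d^{3k}2^{-d}$. The two trajectories are then at total variation distance $1-o(1)$, although $\int\sqrt{\mathcal E}\,dt$ over this period is at most $d^{-1+o(1)}$. **An almost perfect instantaneous fit therefore allows complete separation within logarithmic time**, and here it is the approximation that finds the optimum.

## 5 Conclusion

Conjugate natural selection has its own speed limit. Over exponential families it is $\log\log N+O(1)$, against $\log(N-1)$ for natural selection. For interaction models of order at least three, it is given up to constants by the part of the Price equation that survives projection. Whether pairwise interactions attain $O(\log d)$ remains open.

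## A Deferred Proofs

Appendix A.1 reduces upper bounds on time to estimates along a path of potentials. Appendix A.2 proves Theorem 1. Appendix A.3 proves the lower bound of Theorem 2 and its upper bounds for $k\ge3$, and Appendix A.4 treats $k=1,2$. Appendix A.5 proves Theorem 3.

### A.1 Three Useful Lemmas

For any function $f$ on $\mathcal H$, define its *cost* at $\rho$ by

$$c_\rho(f)=\min\{\operatorname{osc}g:\Pi_\rho g=\Pi_\rho f\}.$$

This is a seminorm that vanishes on constants, and $c_\rho(f)\le\operatorname{osc}f$.

**Lemma 1 (Travel Time).** *Let $U,u\in V$ with $u$ nonconstant, and let $\rho^\theta\propto e^{U+\theta u}$. Some loss with values in $[0,1]$ drives FR-NGD from $\rho^0$ to $\rho^{\theta_1}$ in time $\int_0^{\theta_1}c_{\rho^\theta}(u)\,d\theta$.*

*Proof.* The admissible $g$ are the functions $u+w/\rho$, with $w$ in the unweighted orthogonal complement of $V$. Such $w$ sum to zero, so $\operatorname{osc}(w/\rho)$ is a norm on them. The minimum is therefore attained and continuous in $\theta$, and a minimizer $g_\theta$ can be chosen measurably. The minimum is positive because $u$ is nonconstant. At $\rho^\theta$, use the loss $(\max g_\theta-g_\theta)/c_{\rho^\theta}(u)$. Then (1) becomes $\dot\theta=1/c_{\rho^\theta}(u)$. ∎

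**Lemma 2 (Duality).** *If $\mu$ is a positive multiple of $\rho$, then*
$$c_\rho(f)\le2\sup_{0\ne\varphi\in V}\frac{|\int f\varphi\,d\mu|}{\int|\varphi|\,d\mu}.$$
*If a group of permutations of $\mathcal H$ preserves $V$, $\rho$ and $f$, the supremum may be restricted to invariant $\varphi$.*

*Proof.* Call the supremum $s$. By the Hahn-Banach theorem, the functional $\varphi\mapsto\int f\varphi\,d\mu$ extends from $V$ to $L^1(\mu)$ with norm $s$. The extension is integration against some $g$ with $|g|\le s$, and $\Pi_\rho g=\Pi_\rho f$. Averaging $\varphi$ over the group preserves the numerator and does not increase the denominator. ∎

**Lemma 3 (Extrapolation).** *Let $m\ge1$, $\sigma\ge\sqrt m$ and $4\sigma\sqrt m\le d$. Suppose $\mu(X=\ell)\ge\beta$ for every value $\ell$ of $X$ in $[0,4\sigma\sqrt m]$. Then every polynomial $\varphi$ of degree at most $m$ satisfies*
$$|\varphi(X)|\le\frac{C^m}{\beta\sigma}\Big(1+\frac{|X|}{\sigma\sqrt m}\Big)^m\int|\varphi|\,d\mu .$$

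*Proof.* Put $q=\lfloor\sigma/\sqrt m\rfloor\ge\sigma/(2\sqrt m)$. The first $(m+1)q$ nonnegative values of $X$ lie in $[0,4\sigma\sqrt m]$. Split them into $q$ arithmetic progressions, each with $m+1$ terms and step $2q$. The $i$th Lagrange basis polynomial of a progression is bounded in absolute value by

$$\frac{(|X|+4\sigma\sqrt m)^m}{(2q)^m\,i!\,(m-i)!}\le(2e)^m\Big(4+\frac{|X|}{\sigma\sqrt m}\Big)^m,$$

since $i!(m-i)!\ge(m/2e)^m$. Interpolate $\varphi$ on each progression and average the $q$ resulting bounds. The sum of $|\varphi|$ over all nodes is at most $\beta^{-1}\int|\varphi|\,d\mu$, and $1/q\le2\sqrt m/\sigma$. ∎

### A.2 Proof: The Speed Limit

**Part (a).** Let $U=\log(\rho/\rho_0)\in V$ and $D=\mathrm E_\rho U=\mathrm{KL}(\rho\|\rho_0)$. By (1),

$$\dot D=\operatorname{Cov}_\rho(\dot U,U)=\mathrm E_\rho[L(D-U)]\le\mathrm E_\rho(D-U)_+\le D+\mathrm E_0[e^UU_-]\le D+\frac1e.$$

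Since $D(0)=0$, this gives $D\le(e^t-1)/e$. If $\rho(h^\star)\ge\frac12$, the entropy of $\rho$ is at most $\log2+\frac12\log N$. Then

$$e^t\ge1+e\big(\tfrac12\log N-\log2\big)\ge\log N\qquad(N\ge16).$$

**Part (b).** Draw $n=d^2$ parities $\chi_1,\dots,\chi_n$ independently and uniformly. Let $V$ be their span together with the constants, and put $u=n^{-1}\sum_i\chi_i$, so that $u(h^\star)=1$.

With probability $1-O(n^42^{-d})$, no product of between one and four of the $\chi_i$, with distinct indices, is constant. They are then four-wise independent signs under $\rho_0$. For each fixed $h\ne h^\star$, the values $\chi_i(h)$ are independent random signs, so $e^{4d|u(h)|}$ has expectation at most $2e^8$ over the draw. By Markov's inequality, we can fix a four-wise independent choice with

$$\mathrm E_0\big[e^{4d|u|};\,h\ne h^\star\big]\le A:=4e^8.\tag{3}$$

Follow the path $\mu=\rho_0e^{\theta u}$ for $0\le\theta\le\theta_1=d\log2+\log A$. For large $d$ we have $\theta_1\le d$. At $\theta_1$ the target has $\mu$-mass $A$, and by (3) the rest has mass at most $A$. So the path ends in fixation.

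Let $\|\cdot\|_p$ denote norms in $L^p(\rho_0)$. For $\varphi\in V$, four-wise independence gives $\|\varphi\|_4^4\le3\|\varphi\|_2^4$, so $\|\varphi\|_1\ge\|\varphi\|_2/\sqrt3$ by Hölder's inequality. Also $\mathrm E_0(du)^2=1$, so $\rho_0(d|u|>4)\le1/16$. Discarding this event and applying Cauchy-Schwarz gives

$$\int|\varphi|\,d\mu\ge e^{-4}\Big(\frac1{\sqrt3}-\frac14\Big)\|\varphi\|_2.$$

Write $u=\mathbf 1_{h^\star}+f$. Since $(du)^2e^{2d|u|}\le e^{4d|u|}$, Cauchy-Schwarz and (3) give

$$\Big|\int f\varphi\,d\mu\Big|\le\frac{\sqrt A}d\|\varphi\|_2 .$$

Moreover $|\varphi(h^\star)|\le\sqrt{n+1}\,\|\varphi\|_2$. Lemma 2 and $c_\rho(\mathbf 1_{h^\star})\le1$ now yield

$$c_\rho(u)\le\frac Cd+\min\{1,\;Cd\,2^{-d}e^\theta\}.$$

The integral over $[0,\theta_1]$ is at most $\log d+C$. Lemma 1 completes the proof. ∎

### A.3 Proof: The Lower Bound and Orders $k\ge3$

**Lower bound.** Let $r=\lfloor k/2\rfloor\ge1$ and $n_r=\sum_{j\le r}\binom dj$. The function

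$$\varphi=\Big(\frac1{n_r}\sum_{|S|\le r}\chi_S\Big)^2$$

lies in $V_k$, takes values in $[0,1]$, and has $\varphi(h^\star)=1$ and $\mathrm E_0\varphi=1/n_r$. Put $y=\mathrm E_\rho\varphi$. By (2) and the inequality $(y-\varphi)_+\le y(1-\varphi)$,

$$\dot y=\mathrm E_\rho[L(y-\varphi)]\le y(1-y).$$

Fixation requires $y\ge\frac12$. Hence $T(V_k)\ge\log(n_r-1)\ge\log\binom dr$.

**Large orders.** Let $\gamma>0$ be a small absolute constant, chosen below. If $k>\gamma d$, use $u=((1+x)/2)^k\in V_k$. It has cost at most one, equals $1$ at $h^\star$, and is at most $e^{-\gamma}$ elsewhere. The potential $\theta u$ gives fixation at $\theta=d\log2/(1-e^{-\gamma})=O(k)$.

We may now assume $3\le k\le\gamma d$. In particular, $d$ is large.

**The path.** Let $(m,a)=(3,1)$ if $k=3$, and $(m,a)=(2r,2)$ if $k\ge4$. The number $b=m-a$ is even. It equals $2$ for $k\le5$ and is at least $4$ otherwise. Put $K=4\log d$ and

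$$u=x^b\big(1-K(1-x^a)\big),\qquad\mu=\rho_0e^{\theta u},\qquad0\le\theta\le\theta_1=d\log2+2.$$

The *peaks* of $u$ are $h^\star$ and, if $a=2$, also $-h^\star$. Where $u>0$, we have $u\le1-2Kj/d$, with $j$ the Hamming distance to the nearest peak. So $Z(\theta):=\mu(u>0)$ satisfies

$$Z(\theta)\le a\,2^{-d}e^\theta(1+d^{-4})^d\qquad\text{for }\theta\ge d/2.\tag{4}$$

At $\theta_1$, each peak has mass $e^2$, and all other points together have mass at most $2$. If $a=1$, this is fixation. If $a=2$, we then add the potential $(x-1)/2$, which takes time at most one. This preserves the mass of $h^\star$, lowers that of $-h^\star$ to $e$, and raises no other mass. Since $e^2>e+2$, this too is fixation.

It remains to integrate $c_\rho(u)\le c_\rho(u_-)+c_\rho(u_+)$. We use $u_-\le2Kx^b$ and the Stirling bounds

$$(2d)^{-1/2}e^{-\ell^2/d}\le\rho_0(X=\ell)\le Cd^{-1/2}e^{-\ell^2/(2d)},$$

valid for values $\ell$ of $X$ with $|\ell|\le d/2$. We also use that, for any fixed $A$ and sufficiently small $\gamma$,

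$$K(Am/d)^{b/2}\le K(Am/d)^2\,2^{2-b/2}\le1/d\qquad(b\ge4).\tag{5}$$

The last inequality holds because $m^22^{-b/2}$ is bounded and $d$ is large.

**A weighted bound on cost.** Define

$$\sigma^2=d\quad\text{if }b\ge4,\qquad\qquad\sigma^2=\frac{d^2}{d+\theta K}\quad\text{if }b=2.$$

On $|X|\le4\sigma\sqrt m$ we have $\theta u_-\le32m$. For $b=2$ this follows from $\theta K\sigma^2\le d^2$, and for $b\ge4$ from (5). Hence $\mu(X=\ell)\ge C^{-m}/\sqrt d$ on this window.

The measure $\mu$ and the functions $u_\pm$ are invariant under coordinate permutations, and under $h\mapsto-h$ when $a=2$. The invariant elements of $V_k$ are polynomials in $X$ of degree at most $m$. Lemmas 2 and 3 give

$$c_\rho(u_\pm)\le\int u_\pm\,w\,d\mu,\qquad w=C^m\frac{\sqrt d}\sigma\Big(1+\frac{|X|}{\sigma\sqrt m}\Big)^m.\tag{6}$$

**The negative part.** Wherever $u<0$, we have $\mu\le\rho_0$.

Suppose $b\ge4$. Cauchy-Schwarz, Khintchine's bound $\mathrm E_0|X|^p\le(pd)^{p/2}$, and $m\le3b/2$ give

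$$c_\rho(u_-)\le2K\,\mathrm E_0[x^bw]\le K(Cm/d)^{b/2}\le1/d,$$

where the last step is (5). The integral over $\theta$ is at most one.

Suppose $b=2$, so that $m\le4$. For $|x|\le\frac12$ we have $u\le-Kx^2/4$, and therefore $\mu(X=\ell)\le Cd^{-1/2}e^{-\ell^2/(4\sigma^2)}$. This region contributes at most $CK\sigma^2/d^2$ to (6). The region where $|x|>\frac12$ and $u<0$ has mass at most $2e^{-d/8}$, and contributes at most $1/d$. Thus

$$\int_0^{\theta_1}c_\rho(u_-)\,d\theta\le1+C\int_0^d\frac{K\,d\theta}{d+\theta K}=O(\log\log d).$$

**The positive part.** Let $R$ be the maximum of $w$ over all $h$ and $\theta$. Then

$$\log R\le\frac m2\log\frac dm+Cm,$$

with an additional term $O(\log\log d)$ when $b=2$. Since $0\le u_+\le1$ and $Z'(\theta)=\int u_+\,d\mu$, (6) gives

$$c_\rho(u_+)\le\min\{1,RZ'(\theta)\}.$$

Put $\theta_0=d\log2-\log R$, which is at least $d/2$ if $\gamma$ is small. By (4),

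$$\int_0^{\theta_1}c_\rho(u_+)\,d\theta\le RZ(\theta_0)+(\theta_1-\theta_0)\le\log R+5.$$

By Lemma 1, $T(V_k)\le\frac m2\log\frac dm+Cm$, with an additional $O(\log\log d)$ for $k\le5$. For $m=2r$ we have $\frac m2\log\frac dm\le\log\binom dr$. This proves the last three rows of Theorem 2. ∎

### A.4 Proof: Orders One and Two

**Order one.** In the coordinates $\arcsin(\mathrm E_\rho h_i)$, the Fisher metric on product distributions is Euclidean. At fixation, at most two coordinates have $\rho(h_i=-1)>\frac14$, since $(3/4)^3<\frac12$. So the trajectory has length at least $\frac\pi6\sqrt{d-2}$. Its squared speed is $\operatorname{Var}_\rho(\Pi_\rho L)\le\frac14$, which gives $T(V_1)\ge\frac\pi3\sqrt{d-2}$.

For a time-independent loss, the squared speed is the rate at which $\mathrm E_\rho L$ decreases, so its integral is at most one. By Cauchy-Schwarz, fixation then needs time at least $(\pi/6)^2(d-2)$, as claimed in Section 4.

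For the upper bound, follow $U=\theta X$ up to $\theta=\frac12\log(2d)$, where fixation holds by a union bound. Put $Y=X-\mathrm E_\rho X$ and $v=\mathrm E_\rho Y^2=d/\cosh^2\theta$. By symmetry, $\Pi_\rho\mathbf 1_{Y>0}$ equals $X\,\mathrm E_\rho|Y|/(2v)$ modulo constants. Hölder's inequality and $\mathrm E_\rho Y^4\le3v^2+4v$ give

$$c_\rho(X)\le\frac{2v}{\mathrm E_\rho|Y|}\le2\sqrt{3v+4}.$$

The integral over $\theta$ is $O(\sqrt d)$.

**Order two.** Put $K=8\log d$. Say that a set $A$ of coordinates is *pinned* to a sign pattern if $U=-Ka$, where $a(h)$ counts the disagreements with that pattern on $A$. One coordinate can be pinned in time $K$. We show that the pinned set can be doubled in time $O(\log d)$.

Every potential below changes by $O(K)$ when one coordinate flips. A function $\varphi\in V_2$ can be expanded about any point $y$ in finite differences of order at most two, so

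$$\max|\varphi|\le4d^2\sum_{\operatorname{dist}(h,y)\le2}|\varphi(h)|.$$

Average over $y\sim\rho$, using $\rho(y)\le e^{O(K)}\rho(h)$. By Lemma 2,

$$c_\rho(f)\le R\,\mathrm E_\rho|f|\quad\text{for all }f,\qquad R=d^{O(1)}.\tag{7}$$

Now let $E$ be an event and $\delta$ a nonnegative integer-valued function with $\rho(E,\delta=j)\le d^{-j}$ for all $j$. Then

$$|f|\le\lambda\delta\ \text{ on }E\quad\Longrightarrow\quad c_\rho(f\mathbf 1_E)\le C\lambda.\tag{8}$$

To see this, split at a large constant value of $\delta$. Bound the lower part by its oscillation and the upper part by (7).

Suppose $A$ is pinned, with $|A|=g$. Let $B$ be disjoint from $A$, with $|B|\le g$. Choose a new pattern on $A\cup B$ that is opposite to the old one on $A$ and arbitrary on $B$. Let $b(h)$ count the disagreements with the new pattern, so that $g-a\le b\le2g$. We move from $-Ka$ to $-Kb$ along three segments.

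*First segment.* Move from $-Ka$ to $-Ka-4Kab/g$. Throughout, $U\le-Ka$, and $U=0$ where $a=0$. Hence $\rho(a=j)\le d^{-j}$. The velocity is at most $8Ka$ in absolute value, so (8) bounds the time by $CK$.

*Second segment.* Let $U=\alpha a-4Kab/g$, and raise $\alpha$ from $-K$ to $K$. Put $E=\{a\le g/2\}$. On $E$ we have $b\ge g/2$, so $U\le-Ka$. On $E^c$ we have $U-\alpha g\le K(g-a)-2Kb\le-Kb$. Therefore

$$\rho(E,a=j)\le d^{-j}\rho(a=0),\qquad\rho(E^c,b=j)\le d^{-j}\rho(b=0),\qquad\frac{\rho(b=0)}{\rho(a=0)}=e^{\alpha g}2^{-|B|}.$$

Outside an interval of $\alpha$ of length $O(\log d)/g$, one of $E$ and $E^c$ thus has probability at most $1/(Rd)$. If $E^c$ does, apply (8) to $a\mathbf 1_E$ and (7) to $a\mathbf 1_{E^c}$. If $E$ does, apply (8) to $(g-a)\mathbf 1_{E^c}$ and (7) to $(g-a)\mathbf 1_E$. In both cases $c_\rho(a)\le C$. Inside the interval, $c_\rho(a)\le\operatorname{osc}a=g$. The segment takes time $O(\log d)$.

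*Third segment.* Modulo a constant, the potential is now $-K(g-a)-4Kab/g$. It lies between $-5Kb$ and $-Kb/4$, where the upper bound is checked separately for $a\ge g/2$ and $a<g/2$. Move linearly to $-Kb$. The same bounds hold throughout, so $\rho(b=j)\le(de^{-K/4})^j=d^{-j}$. The velocity is at most $6Kb$ in absolute value, and (8) bounds the time by $CK$.

After $\lceil\log_2d\rceil$ stages, all coordinates are pinned. Choose the first sign of each coordinate according to the parity of the number of later stages, so that the final pattern is $h^\star$. Its probability is then $(1+d^{-8})^{-d}\ge\frac12$. Hence $T(V_2)=O(\log^2d)$. ∎

### A.5 Proof: Acceleration by a Fixed Loss

Here constants may depend on $k$. We call a quantity *negligible* if it is $O(d^{-j})$ for every fixed $j$.

**The loss.** Put $z=\sqrt d\,x$ and $K=\log^2d$. Let $\eta$ equal $1$ for $|z|\le\log d$, equal $0$ for $|z|\ge2\log d$, and be linear in $|z|$ in between. Define

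$$W=d\,x^4\big(1-K(1-x)\big),\qquad L=\frac{1-x}2-\eta W.$$

The function $\eta W$ is $O(d^{-1}\log^6d)$, and its Lipschitz constant in $x$ is $O(d^{-1/2}\log^5d)$. So $L$ decreases strictly in $x$, from $1$ to $0$, and $L\ge1/d$ away from $h^\star$. Since $(1-x)/2\in V_k$, we have $\mathcal E\le\frac12\max|\eta W|^2$, which is the stated bound on natural deviation.

**The flow.** By symmetry, $U_t$ is a polynomial in $x$ of degree at most $k$. Because $W\in V_k$, we may write (1) as

$$\dot U=\frac x2+W-Q_t,\qquad Q_t=\Pi_{\rho_t}\big((1-\eta)W\big),\qquad U_0=0.$$

Let $v=(1,z,\dots,z^k)^\top$, let $v_\star$ be its value at $h^\star$, and write $Q_t=q_t^\top v$. Let $\omega_t$ be the odds of $h^\star$, and let $\nu_t$ be $\rho_t$ conditioned on $h\ne h^\star$. Choose $\Lambda$ so that the matrix $\mathrm E[vv^\top]$, for standard Gaussian $z$, has all eigenvalues in $[2/\Lambda,\Lambda/2]$.

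Let $\tau\le3k\log d$ be maximal such that, on $[0,\tau]$,

$$\omega_t\le d^2\qquad\text{and}\qquad|q_t|\le2\Lambda^2d^{1-k/2}.\tag{9}$$

Both inequalities are strict at $t=0$, where $q_0$ is negligible by Hoeffding's inequality. For $t\le\tau$ we have $U_t=tx/2+tW-S_t$, where $S_t=\int_0^tQ_s\,ds$ satisfies

$$|S_t|\le Ct(d^{-3/2}+d\,x^4),\qquad|\partial_xS_t|\le Ctd\qquad(|x|\le1).$$

**The shape of the population.** Fix $t\le\tau$, put $\mu=\rho_0e^{U_t}$, and divide $\mathcal H\setminus\{h^\star\}$ into three regions.

1. *The bulk, $|z|\le\log d$.* Here $U_t=o(1)$ uniformly, so the $\mu$-mass is $1+o(1)$.

2. *The points with $|z|>\log d$ and $x\le1-1/\log d$.* Here $K(1-x)\ge\log d$, so $tW-S_t\le o(1)$ and $e^{U_t}\le d^{O(1)}$. The $\rho_0$-mass is at most $2e^{-(\log d)^2/2}$, so the $\mu$-mass is negligible.

3. *The points with $1-1/\log d<x<1$.* We have $U_t\le C_1td$ for a constant $C_1$, and the $\rho_0$-mass is at most $e^{-d/3}$. If $t\le1/(4C_1)$, the $\mu$-mass is therefore negligible. Otherwise we use $W'\ge dK/2$ on $[1-1/\log d,1]$, which gives $\partial_xU_t\ge tdK/3$. The $\mu$-mass is then at most
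$$\mu(h^\star)\sum_{j\ge1}\big(de^{-2tK/3}\big)^j.$$
The sum is negligible, and $\mu(h^\star)\le d^2\mu(\mathcal H\setminus\{h^\star\})$ by (9).

It follows that $\nu_t$ has negligible mass outside the bulk, and density $1+o(1)$ with respect to $\rho_0$ inside it. The moments of $z$ under $\rho_0$ converge to Gaussian moments. Hence, for large $d$ and uniformly in $t\le\tau$, the matrix $\Gamma=\mathrm E_{\nu_t}[vv^\top]$ has all eigenvalues in $[1/\Lambda,\Lambda]$.

**The regression.** Since $(1-\eta)W$ equals $d$ at $h^\star$, the normal equations for $Q_t$ are

$$(\Gamma+\omega v_\star v_\star^\top)\,q=\omega d\,v_\star+\mathrm E_\nu[(1-\eta)Wv].$$

The last term is negligible, and the matrix on the left has an inverse of norm at most $\Lambda$. Put $n_\star=v_\star^\top\Gamma^{-1}v_\star\le Cd^k$. Up to a negligible error,

$$q=\frac{\omega d}{1+\omega n_\star}\,\Gamma^{-1}v_\star.\tag{10}$$

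The right side has norm at most $\Lambda^2d/|v_\star|\le\Lambda^2d^{1-k/2}$. So the second inequality in (9) remains strict. Either $\omega_\tau=d^2$ or $\tau=3k\log d$.

**The growth of the odds.** The moment bounds for $\nu_t$ and (9) give $\mathrm E_\nu\dot U=o(1)$. By (10),

$$\frac d{dt}\log\omega=\dot U(h^\star)-\mathrm E_\nu\dot U=\frac12+\frac d{1+\omega n_\star}+o(1).$$

While $\omega\le1/(Cd^k)$, this rate is at least $d/2$. Since $\omega_0>2^{-d}$, that phase ends within time $2$. Afterwards the rate is at least $\frac12-o(1)$. Therefore

$$\tau\le(2k+4+o(1))\log d<3k\log d,$$

where we used $k\ge5$. Hence $\omega_\tau=d^2$, and so $\mathrm E_{\rho_\tau}L\le d^{-2}$.

The expectation of a fixed loss does not increase under (1), and $L\ge1/d$ away from $h^\star$. Markov's inequality gives $\rho_t(h^\star)\ge1-1/d$ for all $t\ge\tau$. ∎
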